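# GENUINE PRIORS FOR WAHBA'S DENSITY ESTIMATE AND THE LIMITS OF NONLINEAR IMPROVEMENT

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

### 1.1. A Bayes estimate without a prior on densities.

Suppose a signal is observed in Gaussian noise, and only its mean and covariance are specified. Then no method can be guaranteed to beat the best linear estimate, because the Gaussian prior has these moments and makes that estimate Bayes.

Wahba [19] brought the Gaussian prior into density estimation. Let $y_\nu$ be the sample Fourier coefficients of $n$ observations from a density $f$ on the circle. Her estimate is

$$f_{n,\lambda}(x)=1+\sum_{\nu\ne0}\frac{y_\nu}{1+\lambda/\lambda_\nu}\,e^{2\pi i\nu x},\tag{1.1}$$

and $\lambda_\nu=(2\pi\nu)^{-2m}$ is the periodic spline case. She gives $f$ a Gaussian prior with mean $1$ and $E|f_\nu|^2=b\lambda_\nu$. Both the expected error and the expected generalized cross-validation function then point to $\lambda=1/nb$ ([19], (3.37)–(3.39)). She calls the prior "phoney", since its sample functions can be negative.

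Such a prior gives no lower bound for density estimation. There is also a reason to doubt the Gaussian conclusion. The noise variance at $x$ is proportional to $f(x)$, which a nonlinear method can estimate and exploit. Call a prior *genuine* if it is carried by densities. We ask how much (1.1) can be improved when the prior is known to be genuine and to have exactly Wahba's mean and covariance.

### 1.2. Earlier priors and lower bounds.

The formulation through two moments is Whittle's [22]. He, Watson [21], Brunk [2] and Wahba [19, 20] work with linear estimates. Exact linearity of the posterior mean is a property of conjugate priors; see Diaconis and Ylvisaker [5]. Genuine priors on smooth densities are usually obtained by transforming a Gaussian process, as in Leonard [15] and Lenk [14]; see Hjort [11] for a survey. The transformation changes the covariance, and the theory gives rates of convergence (van der Vaart and van Zanten [18]).

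The closest lower bound is that of Efroimovich and Pinsker [6], who found the first order minimax constant for densities in an ellipsoid. The optimal taper there is not (1.1), and a least favorable prior may shrink to a single density as $n$ grows. A prior with prescribed covariance cannot shrink. For Gaussian white noise, where positivity plays no part, Ermakov [7] obtains first order minimaxity of Tikhonov tapers on Besov bodies. Second order minimax expansions go back to Levit [16] and Bickel [1], for a bounded normal mean. We know of no earlier sharp bound over all estimates, of first or second order, for genuine priors with Wahba's covariance.

### 1.3. The results.

Genuine priors with her covariance exist for $b$ below a threshold $b^*$, and do not exist above it. We take $b$ as known, with $0<b<b^*$, and $\lambda=1/nb$.

First, we construct one genuine prior, not depending on $n$, under which the risk of (1.1) is asymptotic to the Bayes risk. This follows from a necessary and sufficient condition for stationary covariances on a torus of any dimension. The assumptions are that the covariance has infinite rank, that its Gaussian process is continuous, and that a slightly larger multiple of it belongs to a genuine prior. The condition holds for the tensor product splines proposed at the end of [19]. It fails for additive splines.

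Second, for periodic splines with $m\ge2$, we show that (1.1) can nevertheless be improved under all the genuine priors at once, and we find the exact asymptotic size of the best improvement:

$$\frac{\text{minimax risk over genuine priors}}{\text{risk of (1.1)}}=1-\Big(\frac{2m+1}{8}\,I_*(b)+o(1)\Big)(nb)^{-1/m}.\tag{1.2}$$

Here $I_*(b)$ is the least value of $E\int f'^2/f$ over these priors, and it is positive and finite. Thus the roughness functional of Good and Gaskins [10] measures what is lost by treating the phoney prior as real. The improvement is attained by rotating the residuals of (1.1).

Section 2 sets up the model and proves the information inequality behind both lower bounds. Section 3 treats the first order problem, and Section 4 proves (1.2). Section 5 lists what remains open.

## 2. Genuine Priors with a Given Covariance.

### 2.1. The model.

We work on $\mathbb R^p/\mathbb Z^p$, with $e_\nu(x)=e^{2\pi i\nu\cdot x}$, $f_\nu=\int f\bar e_\nu$ and $|\nu|=\max_i|\nu_i|$. An unmarked norm of a function or vector is the $L_2$ or $\ell_2$ norm. Given $f$, let $X_1,\dots,X_n$ be independent with density $f$. Put $y_\nu=n^{-1}\sum_i\bar e_\nu(X_i)$ and $u_\nu=y_\nu-f_\nu$. Then $|y_\nu|,|f_\nu|\le1$, and

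$$E[u_\mu\bar u_\nu\mid f]=\frac{f_{\mu-\nu}-f_\mu\bar f_\nu}{n},\qquad E[\,|u_\nu|^4\mid f]\le \frac C{n^2}.\tag{2.1}$$

A *spectrum* is a summable family $c=(c_\nu)_{\nu\ne0}$ with $c_\nu=c_{-\nu}\ge0$. Let $\Pi(c)$ be the set of laws of random square integrable densities satisfying

$$Ef_\nu=0,\qquad Ef_\nu\bar f_\mu=c_\nu1_{\nu=\mu}\qquad(\nu,\mu\ne0).$$

For an estimate $\tilde f$ and a prior $P$, write $R_n(\tilde f,P)=E\|\tilde f-f\|^2$. The Bayes risk $R_n(P)$ is the infimum over all estimates.

The linear estimate is

$$\hat f=1+\sum_{\nu\neq0}a_\nu y_\nu e_\nu,\qquad a_\nu=\frac{nc_\nu}{1+nc_\nu}.$$

For $c_\nu=b\lambda_\nu$ this is (1.1) with $\lambda=1/nb$. (In [19] the sum stops at $|\nu|=n/2$. This changes the risk by $O(n^{1-2m})$, which affects neither theorem.) Since $(1-a_\nu)c_\nu=a_\nu/n$, the risk of $\hat f$ under every $P\in\Pi(c)$ is

$$L_n=\frac1n\sum_{\nu\ne0}a_\nu(1-a_\nu c_\nu).\tag{2.2}$$

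We always assume that infinitely many $c_\nu$ are positive. Then $D_n=\sum_{\nu\ne0}a_\nu\to\infty$ and $L_n\sim D_n/n$. The residuals $h_\nu=(1-a_\nu)y_\nu$ satisfy

$$E|h_\nu|^2\le 1/n.\tag{2.3}$$

In constructing priors it is enough to arrange that $E|f_\nu|^2=c_\nu$. An independent uniform translation then puts the law in $\Pi(c)$. This cannot lower the Bayes risk, since revealing the translation restores the original problem.

### 2.2. Existence of genuine priors.

Let $G_c=\sum\sqrt{c_\nu}\,\zeta_\nu e_\nu$, where the $\zeta_\nu$ are standard complex normal variables, independent except that $\zeta_{-\nu}=\bar\zeta_\nu$. Put $\sigma(c)=E\|G_c\|_\infty$. Our assumptions are:

**(A)** $G_c$ has continuous sample functions.

**(B)** $\Pi(\beta c)$ is nonempty for some $\beta>1$.

Enlarging the covariance operator of a centered Gaussian process amounts to adding an independent process. By Jensen's inequality this cannot decrease the expected supremum norm. In particular, $\sigma$ is monotone.

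Let $\Phi_\ell$ be the product Fejér kernel of degree $\ell$, with coefficients $\varphi_\nu$. Under (A), $E\|G_c-\Phi_\ell*G_c\|_\infty\to0$. Monotonicity gives

$$\sigma(c\,1_{|\nu|>\ell})\to0\qquad(\ell\to\infty).\tag{2.4}$$

**Lemma 1.** *Assume (A).*

*(i) For every spectrum $c^*\le c$ there is a real continuous function $z$ with $z_0=0$, $|z_\nu|^2=c^*_\nu$ and $\|z\|_\infty\le2\sigma(c^*)$.*

*(ii) Let $f^\circ$ have a law in $\Pi(\beta c)$, where $\beta>1$, and put*

$$g^\circ=1-\beta^{-1/2}+\beta^{-1/2}\,\Phi_\ell*f^\circ .$$

*Then $g^\circ$ is a density with $1-\beta^{-1/2}\le g^\circ\le(\ell+1)^p$ and $E|g^\circ_\nu|^2=c_\nu\varphi_\nu^2$. The missing spectrum satisfies $\sigma(c(1-\varphi^2))\to0$ as $\ell\to\infty$.*

**Proof:** For (i) we use the classical device of random phases [13]. The conditional expectation of $G_{c^*}$ given the phases of the $\zeta_\nu$ has coefficients of modulus $\frac{\sqrt\pi}2\sqrt{c_\nu^*}$. Its expected supremum norm is at most $\sigma(c^*)$. Choose a realization with at most this norm and rescale.

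In (ii) only the last statement needs proof. Split the frequencies at a fixed large radius. Use (2.4) outside it and $\varphi_\nu\to1$ inside it. ∎

The notation $\pm z$ will always involve a new independent fair sign. Adding $\pm z$ raises $E|f_\nu|^2$ by exactly $|z_\nu|^2$.

For a given shape $(\lambda_\nu)$, let $b^*$ be the supremum of the $b$ for which $\Pi((b\lambda_\nu))$ is nonempty. It is finite because $|f_\nu|\le1$. Under (A) it is positive, by Lemma 1(i) applied to $1+z$. Shrinking $f$ toward $1$ shows that (B) holds exactly when $b<b^*$.

For $\lambda_\nu=(2\pi\nu)^{-2m}$, the inequality $E\int f(x)f(x+\frac12)\,dx\ge0$ gives $b^*\le24$ when $m=1$, and $b^*\le5760/7$ when $m=2$. The first bound is attained. Take the uniform density on a randomly placed arc whose length has density $24l^2$ on $[0,\frac12]$. Its mean autocorrelation on $[0,1]$ is

$$12(x-\tfrac12)^2=1+24\sum_{\nu\ne0}(2\pi\nu)^{-2}e_\nu(x).$$

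This function is itself a density, and its random translates show that $b^*\ge576$ when $m=2$.

### 2.3. An information inequality.

Let $g$ be a continuous density with $0<\delta\le g\le M$, and let $c^*$ be a spectrum of finite support. With $W$ a real white noise, let $\mathcal N(g,c^*)$ be the law of

$$\Gamma=\sum_{\mu\ne0}\sqrt{c^*_\mu}\Big(\int\bar e_\mu\sqrt g\,dW\Big)e_\mu .\tag{2.5}$$

The factor $\sqrt g$, familiar from Feller's diffusion [8], makes the local variance of the signal proportional to that of the noise. It leaves the spectrum alone: $E|\Gamma_\mu|^2=c^*_\mu$ for every $g$. The covariance of $\Gamma$ is at most $M$ times that of $G_{c^*}$. Write $\Gamma^\eta=\Gamma\,1\{\|\Gamma\|_\infty\le\eta\}$.

We consider random densities

$$f=g+\Gamma^\eta+Y$$

under the following conditions.

* $\eta\le\delta/4$, and $\operatorname{Var}\Gamma(x)\le\eta^2$ for all $x$.
* $Y$ is a function of an auxiliary variable $Z$, with $\int Y=0$, $\|Y\|_\infty\le\delta/4$ and $E[Y\mid\Gamma]=0$.
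* $Z$ consists of an independent part and, possibly, a conditionally centered Gaussian vector. On $\{\|\Gamma\|_\infty\le\eta\}$ the covariance of that vector is nonsingular and affine in $\Gamma$, and the Fisher information of $Z$ about $\Gamma$ in a direction $w$ is at most $J\|w\|^2$.

Put $\varepsilon=\Pr(\|\Gamma\|_\infty>\eta/2)$ and $\tau=\sup_xE(\Gamma(x)+Y(x))^2$.

Define $\theta^*_\mu\in[0,\pi/2]$ by $\cos^2\theta^*_\mu=a^*_\mu=nc^*_\mu/(1+nc^*_\mu)$, with $\theta_0^*=0$. The angles $\theta_\mu$ are defined in the same way from $c$. For angles in this range,

$$(\theta-\theta')^2\le\tfrac{\pi^2}4\sin^2(\theta-\theta')\le\tfrac{\pi^2}4|\cos^2\theta-\cos^2\theta'|.\tag{2.6}$$

Let $V(\psi)=(1-\cos\psi,\ \sin\psi)$. This map is 1-Lipschitz and vanishes at $0$. For a fixed $\nu\ne0$ set

$$q=g\,(e_\nu-g_{-\nu}),\qquad \mathcal E_\nu=\int\frac1g\Big|\sum_\mu q_\mu V(\theta^*_\mu-\theta^*_\nu)\,e_\mu\Big|^2 .\tag{2.7}$$

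**Lemma 2.** *For every estimate $\tilde f$ and every $\nu\neq0$,*

$$nE|\tilde f_\nu-f_\nu|^2\ge a^*_\nu\Big[1-|g_\nu|^2-\mathcal E_\nu-C\big(\sqrt\varepsilon+\tau+J/n\big)\Big],$$

*where $C$ depends only on $\delta$ and $M$.*

**Proof:** We use the van Trees argument [9] in a particular direction. Note that

$$q_\mu=g_{\mu-\nu}-g_{-\nu}g_\mu,\qquad q_0=0,\qquad q_\nu=\int|q|^2/g=1-|g_\nu|^2 .$$

Put $v=\sum q_\mu\sin\theta^*_\mu\,e_\mu$ and $w=\sum q_\mu\cos\theta^*_\mu\,e_\mu$. Then $\|v\|^2+\|w\|^2=\|q\|^2\le M$.

Let $\chi(\Gamma)$ equal $1$ for $\|\Gamma\|_\infty\le\eta/2$, equal $0$ for $\|\Gamma\|_\infty\ge\eta$, and be linear in $\|\Gamma\|_\infty$ in between. Multiply the joint density of $(\Gamma,Z,X_1,\dots,X_n)$ by $\chi^2$. This can only lower the risk. The resulting measure has mass at least $1-\varepsilon$, and we denote integration against it by $E_\chi$. Its density is Lipschitz and compactly supported in the finite dimensional variable $\Gamma$.

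Let $S_1,S_2$ be the logarithmic derivatives of this density when $\Gamma$ moves in the directions $n^{-1/2}\operatorname{Re}w$ and $n^{-1/2}\operatorname{Im}w$. Let $\xi_1,\xi_2$ be the errors in the estimates of $\int f\operatorname{Re}e_\nu$ and $\int f\operatorname{Im}e_\nu$. We may assume these errors are bounded. Integration by parts gives

$$E_\chi(\xi_1S_1+\xi_2S_2)=n^{-1/2}w_\nu\,E_\chi1 .$$

Apply $\xi^2\ge2t\xi S-t^2S^2$ with $t=n^{-1/2}\cos\theta_\nu^*$ to obtain

$$nE|\tilde f_\nu-f_\nu|^2\ge a^*_\nu\big[2(1-\varepsilon)q_\nu-E_\chi(S_1^2+S_2^2)\big].\tag{2.8}$$

Each score is a sum of three orthogonal terms, coming from $\Gamma$, from $Z$ and from the sample.

Since $\sqrt{c_\mu^*}\sin\theta^*_\mu=n^{-1/2}\cos\theta^*_\mu$, our two shifts of $\Gamma$ are produced by shifting the white noise by the real and imaginary parts of $v/\sqrt g$. Their Gaussian informations $j_1,j_2$ therefore satisfy $j_1+j_2\le\int|v|^2/g$. By Cauchy–Schwarz, a shift with information $j_i$ has supremum norm at most $\eta\sqrt{j_i}$. Hence the derivative of $\chi$ is at most $2\sqrt{j_i}$ in modulus, and it vanishes outside an event of probability $\varepsilon$. The first term thus contributes at most $(1+4\sqrt\varepsilon)^2\int|v|^2/g$.

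The second term contributes at most $JM/n$.

The third contributes $\int|w|^2E_\chi(1/f)$. With $U=\Gamma+Y$ we have, on the support of $\chi$,

$$\frac1f=\frac1g-\frac U{g^2}+\frac{U^2}{g^2f},\qquad f\ge\delta/2 .$$

Also $E_\chi U=0$, because $\chi$ is even and $E[Y\mid\Gamma]=0$. So the third term is at most $\int|w|^2/g+C\tau$. Altogether,

$$E_\chi(S_1^2+S_2^2)\le\int\frac{|v|^2+|w|^2}g+C(\sqrt\varepsilon+\tau+J/n).$$

Now rotate the pair $(w,v)$ through the angle $\theta^*_\nu$. It becomes $(q-\alpha_1,\alpha_2)$, where $(\alpha_1,\alpha_2)$ is the vector valued sum in (2.7). The coefficients of $\alpha_1$ at $0$ and at $\nu$ vanish, so $\int\alpha_1\bar q/g=0$. It follows that $\int(|v|^2+|w|^2)/g=q_\nu+\mathcal E_\nu$. Substitute this in (2.8). ∎

## 3. When the Linear Estimate Is Asymptotically Bayes.

### 3.1. A necessary and sufficient condition.

The deciding quantity is the change in the taper under a shift of frequency,

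$$\Delta_n(k)=\sum_{\nu\ne0,-k}(a_{\nu+k}-a_\nu)^2 .$$

**Theorem 1.** *Let $c$ have infinite support and satisfy (A) and (B). Consider the condition*

$$\Delta_n(k)=o(D_n)\quad\text{for every }k\text{ with }c_k>0.\tag{3.1}$$

*(i) If (3.1) holds, there is a $P\in\Pi(c)$, not depending on $n$, such that $R_n(P)/L_n\to1$. It is carried by continuous densities lying between two positive constants.*

*(ii) If (3.1) fails, there are $\gamma>0$ and estimates $\tilde f$, quadratic in the $y_\nu$, such that $\sup_{P\in\Pi(c)}R_n(\tilde f,P)\le(1-\gamma)L_n$ for infinitely many $n$.*

**Proof of (i):** *The prior.* Put $\delta=(1-\beta^{-1/2})/2$. In Lemma 1(ii) take $\ell$ so large that $2\sigma(c(1-\varphi^2))\le\delta/2$, and put $M=(\ell+1)^p+1$.

We choose increasing sequences of integers $N_0,N_1,\dots$ and $n_1,n_2,\dots$, with $N_0\ge\ell$ and $N_{j+1}>2N_j$. Write $\eta_j=\sigma(c1_{|\nu|>N_{j-1}})^{1/2}$. We require $\eta_1\le\delta/(16\sqrt M)$, $\eta_{j+1}\le\eta_j/2$, and, for $j\ge1$,

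$$(4N_j+1)^p\le D_{n_j}/j,\qquad n_j\eta_{j+2}\le1/j,\qquad n_j\sum_{|\nu|>N_{j+1}}c_\nu\le1 .\tag{3.2}$$

By (2.4) this is possible if $n_j$ is chosen after $N_j$, and $N_{j+1}$ after $n_j$.

Draw independent radii $r_j$, uniform on the integers of $[N_j,2N_j]$, and let $B_j=\{r_{j-1}<|\nu|\le r_j\}$. The rest of the construction is conditional on the radii. Let $g^{-1}=g^0=g^\circ\pm z^0$, where $z^0$ is given by Lemma 1(i) and supplies the missing spectrum on $|\nu|\le r_0$. For $j\ge1$, given all earlier stages, draw

$$\Gamma_j\sim\mathcal N(g^{j-2},c1_{B_j}),\qquad\text{and put}\qquad g^j=g^{j-1}+\Gamma_j^{\eta_j}\pm z^j .$$

Here $z^j$ is nonrandom given the radii. It supplies the spectrum $E|(\Gamma_j-\Gamma_j^{\eta_j})_\nu|^2\le c_\nu1_{B_j}$ lost by truncation.

Lemma 1 gives $\|z^j\|_\infty\le2\eta_j^2\le\eta_j$. Thus the $j$th increment has supremum norm at most $2\eta_j$, and these bounds sum to at most $\delta/4$. The $g^j$ are densities with values in $[\delta,M]$. They converge uniformly to a density $f$ with $E|f_\nu|^2=c_\nu$.

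Given the past, $E\|\Gamma_j\|_\infty\le\sqrt M\eta_j^2$. Consequently $\operatorname{Var}\Gamma_j(x)\le\eta_j^2$ and $\Pr(\|\Gamma_j\|_\infty>\eta_j/2)\le2\sqrt M\eta_j$.

*The lower bound.* Let $n_j\le n<n_{j+1}$. By (3.2), the sum of $a_\nu$ outside $B_{j+1}\cup B_{j+2}$ is at most $D_n/j+1$. Also

$$\|f-g^{j+2}\|_\infty\le4\eta_{j+3}=o(1/n).$$

So the likelihood under $f$ is everywhere at least $1-o(1)$ times the likelihood under $g^{j+2}$. The two densities have the same coefficients on these two bands. We may therefore bound the risk on the two bands as though the density were $g^{j+2}$.

Let $\nu\in B_i$, where $i=j+1$ or $j+2$. Condition on the radii and on the stages up to $i-2$. Apply Lemma 2 with

$$g=g^{i-2},\qquad\Gamma=\Gamma_i,\qquad Y=g^{j+2}-g^{i-2}-\Gamma_i^{\eta_i}.$$

Because of the lag of two stages, $Y$ is independent of $\Gamma_i$, and it has mean zero. Thus $J=0$, while $\varepsilon$ and $\tau$ tend to zero uniformly.

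Here $g_\nu=0$, so $q_{\nu+k}=g_k$. Given the radii, $E|g_k|^2\le c_k$. Moreover $\theta^*_{\nu+k}=\theta_{\nu+k}$ unless one of $r_j,r_{j+1},r_{j+2}$ separates $\nu$ from $\nu+k$. That event has probability at most $3|k|/N_j$. By (2.6),

$$E\sum_{\nu\in B_{j+1}\cup B_{j+2}}a_\nu\mathcal E_\nu\le C\sum_{k\ne0}c_k\Big[\sum_{\nu\ne0,-k}a_\nu|a_{\nu+k}-a_\nu|+D_n\min\Big(1,\frac{3|k|}{N_j}\Big)\Big].$$

The inner sum is at most $\min\{D_n,\sqrt{D_n\Delta_n(k)}\}$. By (3.1) and dominated convergence in $k$, the right side is $o(D_n)$. Summing Lemma 2 over the two bands gives $nR_n(P)\ge(1-o(1))D_n$. Since $R_n(P)\le L_n$, part (i) follows.

**Proof of (ii):** Fix $k$ with $c_k>0$ for which (3.1) fails. Choose a finite symmetric set $\Lambda$ of nonzero frequencies such that the pairs $\{\nu,\nu+k\}\subset\Lambda$ contribute an amount $\Delta\ge\Delta_n(k)/2$ to $\Delta_n(k)$. Put

$$H_{\nu\mu}=\tfrac14c_k(a_\nu-a_\mu)\,y_{\nu-\mu}\qquad(\nu,\mu\in\Lambda,\ \nu-\mu=\pm k),$$

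with all other entries zero. Let $\tilde f=\hat f-\sum(Hh)_\nu e_\nu$.

On $\Lambda$, the error of $\hat f$ has coefficients $u-h$. The matrix $H$ is skew-Hermitian, so $\operatorname{Re}\langle Hh,h\rangle=0$, and

$$\|\hat f-f\|^2-\|\tilde f-f\|^2=2\operatorname{Re}\langle Hh,u\rangle-\|Hh\|^2 .$$

Each row of $H$ has at most two entries. Hence (2.3) gives $E\|Hh\|^2\le c_k^2\Delta/4n$.

For $\nu-\mu=\pm k$ we have

$$E\,y_{\nu-\mu}h_\mu\bar u_\nu=(1-a_\mu)c_k/n+O(n^{-3/2}),$$

with an absolute implied constant. Indeed, replacing $y_{\nu-\mu}$ by $f_{\nu-\mu}$ costs $O(n^{-3/2})$, by (2.1), (2.3) and Hölder's inequality. One then uses (2.1) and $(1-a_\mu)E|f_\mu|\le n^{-1/2}$.

The two orderings of a pair combine, since

$$(a_\nu-a_\mu)(1-a_\mu)+(a_\mu-a_\nu)(1-a_\nu)=(a_\nu-a_\mu)^2 .$$

The sum of $|a_\nu-a_\mu|$ over all ordered pairs is at most $4D_n$. Therefore, for every $P\in\Pi(c)$,

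$$L_n-R_n(\tilde f,P)\ge\frac{c_k^2\,\Delta_n(k)}{8n}-CD_nn^{-3/2}.$$

Since $L_n\sim D_n/n$, this proves (ii). ∎

### 3.2. Three examples.

In each example $\sum|\nu|^{1/2}c_\nu<\infty$, so (A) holds by Kolmogorov's criterion. We take $b$ below the corresponding threshold $b^*$, and use the inequality $|a_{\nu+k}-a_\nu|\le a_\nu|c_{\nu+k}/c_\nu-1|$.

*The periodic kernels of [19].* Here $c_\nu=b|P_m(2\pi i\nu)|^{-2}$, with $P_m$ a polynomial of degree $m\ge1$. Since $c_{\nu+k}/c_\nu\to1$, condition (3.1) holds.

*Tensor product splines on the square.* Here $c_\nu=b\lambda_{\nu_1}\lambda_{\nu_2}$, with $\lambda_0=1$ and $\lambda_j=(2\pi j)^{-2m}$. The ratio $c_{\nu+k}/c_\nu$ is uniformly near $1$ outside sufficiently wide strips around the axes. Fixed strips contribute $O(n^{1/2m})$ to $\Delta_n(k)$. Counting the $\nu$ with $nc_\nu\ge1$ shows that $D_n$ is at least a constant times $n^{1/2m}\log n$. So (3.1) holds.

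*Additive splines.* Keep only the frequencies on the two axes. For $k=(1,0)$ we have $\Delta_n(k)\ge\sum_{j\ne0}a_{(0,j)}^2$, which has the same order as $D_n$. So (3.1) fails, and a quadratic estimate gains a constant factor under every genuine prior.

## 4. The Exact Improvement for the Periodic Spline.

### 4.1. The second order minimax risk.

From now on $p=1$ and $c_\nu=b(2\pi\nu)^{-2m}$, with $m\ge2$ an integer. Write $\Pi_b$ for $\Pi(c)$. Under these priors $E\|f'\|^2<\infty$. Let

$$I(f)=\int_{f>0}\frac{f'^2}f=\sup_s\Big(2\int s'f-\int s^2f\Big),\qquad I_*(b)=\inf_{P\in\Pi_b}E_PI(f).\tag{4.1}$$

The supremum is over real trigonometric polynomials. This is the usual variational formula for Fisher information [12]. It follows by completing the square and approximating truncations of $-f'/f$ by Fejér means. It shows that $I$ is convex.

**Theorem 2.** *Let $m\ge2$ and $0<b<b^*$. Then $0<I_*(b)<\infty$, and each of*

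$$\inf_{\tilde f}\sup_{P\in\Pi_b}R_n(\tilde f,P)\qquad\text{and}\qquad\sup_{P\in\Pi_b}R_n(P)$$

*equals*

$$L_n\Big[1-\Big(\frac{2m+1}8\,I_*(b)+o(1)\Big)(nb)^{-1/m}\Big].$$

The proof occupies the rest of this section. Put

$$d=\frac{(nb)^{1/2m}}{2\pi},\qquad\Theta(x)=\arctan|x|^m,\qquad a(x)=\cos^2\Theta(x)=\frac1{1+x^{2m}} .$$

Then $a_\nu=a(\nu/d)$ and $\theta_\nu=\Theta(\nu/d)$. Two beta integrals give

$$\int_{\mathbb R}a=\frac{\pi}{m\sin(\pi/2m)},\qquad S:=\int_{\mathbb R}a\,\Theta'^2=\frac{2m+1}8\int_{\mathbb R}a .$$

Since $nL_n\sim d\int a$, we must show that both risks in the theorem equal

$$L_n-\frac{S\,I_*(b)+o(1)}{4\pi^2nd}.\tag{4.2}$$

The second risk is at most the first. So we bound the first from above and the second from below.

We first record three properties of $I_*$.

* Taking $s$ of degree one in (4.1) gives $I(f)\ge4\pi^2|f_1|^2$. Hence $I_*(b)\ge4\pi^2c_1>0$.
* For $b<b^*$, Lemma 1 gives a random density $g^\circ\pm z$ with spectrum $c$ that is bounded below. Hence $I_*(b)<\infty$.
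* Mixing priors shows that $I_*$ is convex. It is therefore continuous on $(0,b^*)$.

### 4.2. The upper bound: rotating the residuals.

Applying a unitary matrix to the residual of a linear estimate preserves the length of its bias, and may reduce its variance. This idea comes from the admissibility theory of linear estimates; see Cohen [3] and Rao [17]. Here the rotation must be learned from the data.

Fix an integer $K$. For a probability measure $Q$, let $s[Q]$ maximize

$$2\int s'\,dQ-\int s^2\,dQ-K^{-1}\|s\|^2$$

over real trigonometric polynomials of degree at most $K$. This is a score estimate of the kind studied by Cox [4]. Call the maximum $I_K(Q)$. The quadratic form is at least $K^{-1}\|s\|^2$. So the coefficients of $s[Q]$ are bounded Lipschitz functions of the Fourier coefficients of $Q$ of order at most $2K$.

We have $I_K(f)\uparrow I(f)$. The set $\Pi_b$ is tight in $L_2$ because $E\|f'\|^2$ is fixed. It is weakly closed because $|f_\nu|\le1$. The functions $P\mapsto E_PI_K$ are therefore continuous on a compact set and increase with $K$. It follows that

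$$\inf_{P\in\Pi_b}E_PI_K(f)\uparrow I_*(b).\tag{4.3}$$

Fix a smooth even function $\omega$, with $0\le\omega\le1$ and compact support in $\mathbb R\setminus\{0\}$. Put

$$t(x)=\frac{\omega(x)a'(x)}{4\pi(1-a(x))},\qquad H[Q]_{\nu\mu}=\frac id\,t\Big(\frac{\nu+\mu}{2d}\Big)s[Q]_{\nu-\mu},\qquad U[Q]=e^{H[Q]} .$$

For large $n$, the nonzero entries of $H$ have both indices in a set $\Lambda=\{d/C_0\le|\nu|\le C_0d\}$. The matrix $H$ is skew-Hermitian and banded, with operator norm $O(1/d)$. Since $t$ is odd, it maps real functions to real functions.

Let $Q_n$ be the empirical measure. The estimate $\tilde f$ has coefficient vector

$$y-U[Q_n]\,h\quad\text{on }\Lambda,\tag{4.4}$$

and agrees with $\hat f$ elsewhere. In the rest of this subsection all vectors and matrices are restricted to $\Lambda$, and all bounds are uniform over $\Pi_b$.

By unitarity,

$$\|\hat f-f\|^2-\|\tilde f-f\|^2=2\operatorname{Re}\langle(U[Q_n]-1)h,u\rangle .\tag{4.5}$$

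The operator norm of $U[Q_n]-U[f]$ is at most $Cd^{-1}\sum_{|k|\le2K}|u_k|$. By (2.1), (2.3) and Cauchy–Schwarz, replacing $U[Q_n]$ by $U=U[f]$ changes the expectation of (4.5) by at most

$$Cd^{-1}(d/n^2)^{1/2}(d/n)^{1/2}=Cn^{-3/2}=o(1/nd).$$

Let $A=\operatorname{diag}(a_\nu)$ and $F_{\mu\nu}=f_{\mu-\nu}$. After the replacement, the expectation given $f$ is

$$\frac2n\operatorname{Re}\operatorname{tr}\big((U-1)(1-A)F\big)-\frac2n\operatorname{Re}\langle(U-1)(1-A)f,f\rangle .$$

Since $E\sum_\Lambda|f_\nu|^2=O(d/n)$, the second term has mean $O(n^{-2})$.

In the first term write $U-1=H+H^2/2+O(d^{-3})$. The matrix $F$ is positive semidefinite with trace $O(d)$, so the remainder contributes $O(d^{-2})$ to the trace. With $s=s[f]$, Riemann sums along finitely many diagonals give

$$2\operatorname{Re}\operatorname{tr}\big(H(1-A)F\big)=\sum_{\nu,\mu}H_{\nu\mu}(a_\nu-a_\mu)f_{\mu-\nu}=\frac1{2\pi d}\int_{\mathbb R}ta'\int s'f+o(1/d),$$

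$$\operatorname{Re}\operatorname{tr}\big(H^2(1-A)F\big)=-\frac1d\int_{\mathbb R}t^2(1-a)\int s^2f+o(1/d).$$

Both are uniform in $f$, because $|f_k|\le1$.

Put $S_\omega=\int\omega a\Theta'^2$. The identity $a'^2/(1-a)=4a\Theta'^2$ gives $\int ta'=S_\omega/\pi$ and $\int t^2(1-a)\le S_\omega/4\pi^2$. Consequently

$$L_n-R_n(\tilde f,P)\ge\frac{S_\omega\,E_PI_K(f)-o(1)}{4\pi^2nd}.$$

Now let $K\to\infty$ and $\omega\uparrow1$ sufficiently slowly with $n$. By (4.3), the minimax risk is at most (4.2).

### 4.3. The lower bound: a prior with two Gaussian layers.

The prior in this subsection depends on $n$. The errors in Lemma 2, summed over all frequencies, must now be $o(1/d)$. We achieve this with two layers of the form (2.5), the second modulated by the first.

**Step 1. The spectra.** Put

$$N_1=\lfloor d^{0.58}\rfloor,\qquad N_2=\lfloor d^{0.7}\rfloor,\qquad N_3=\lfloor d^2\rfloor,$$

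$$B_1=\{0<|\nu|\le N_2\},\qquad B_2=\{N_2<|\nu|\le N_3\}.$$

Let $\tilde c_\nu=\min(c_\nu,c_{N_1})$ on $B_1\cup B_2$, and $\tilde c_\nu=0$ elsewhere. Let

$$\rho_\nu=\tfrac12\big(1+\big||\nu|-N_2\big|\big)^{-3/2}\,1_{|\nu|\le2N_2}.$$

Define $c^{(j)}=(1-\rho)\tilde c$ on $B_j$, and $c^{(j)}=\rho\tilde c$ off $B_j$. Thus $c^{(1)}+c^{(2)}=\tilde c$, and each layer has a small share of the variance across the edge of its band. Denote the corresponding weights and angles by $a^{(j)}$ and $\theta^{(j)}$. Since $m\ge2$ and $\sum\rho_\nu\le C$,

$$\sum\sqrt{\tilde c_\nu}\le CN_1^{-1},\qquad\sum\tilde c_\nu\le CN_1^{-3},\qquad\sum c^{(2)}_\nu\le C(N_2^{-3}+N_1^{-4}).\tag{4.6}$$

For $0<|\nu|\le N_1$ we have $1-a^{(1)}_\nu\le2(N_1/d)^{2m}$. For the other $\nu\in B_j$ we have $a_\nu-a_\nu^{(j)}\le2\rho_\nu(1-a_\nu)$. Therefore

$$\sum_j\sum_{\nu\in B_j}(a_\nu-a^{(j)}_\nu)+\sum_{|\nu|>N_3}a_\nu\le C\Big[N_1\Big(\frac{N_1}d\Big)^4+\Big(\frac{N_2}d\Big)^4+d^{-2}\Big]=o(1/d).\tag{4.7}$$

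**Step 2. The prior.** Fix $\gamma>0$. By continuity of $I_*$, choose $\beta>1$ and $f^\circ$ with law in $\Pi_{\beta b}$ such that $EI(f^\circ)\le I_*(b)+\gamma$. Put $\delta=(1-\beta^{-1/2})/3$, and form $g^\circ$ as in Lemma 1. Convexity and translation invariance give $I(g^\circ)\le I(f^\circ)$. Let

$$g^{(1)}=g^\circ\pm z,\qquad z=\sum_{\nu\ne0}\big(c_\nu(1-\varphi_\nu^2)-\tilde c_\nu\big)^{1/2}e_\nu .$$

For fixed $\ell$ the radicands are nonnegative when $n$ is large. As $\ell\to\infty$, both $\|z\|_\infty$ and $\|z'\|$ tend to zero, uniformly in such $n$, because $\sum\sqrt{c_\nu}$ and $\sum\nu^2c_\nu$ converge. Fix $\ell$ so that $\|z\|_\infty\le\delta$ and $EI(g^{(1)})\le I_*(b)+2\gamma$. Constants may now depend on $\ell$ and $\delta$.

With $\eta=\delta/8$, construct successively

$$\Gamma_1\sim\mathcal N(g^{(1)},c^{(1)}),\qquad g^{(2)}=g^{(1)}+\Gamma_1^\eta,$$

$$\Gamma_2\sim\mathcal N(g^{(2)},c^{(2)}),\qquad f=g^{(2)}+\Gamma_2^\eta\pm\tilde z .$$

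The nonrandom function $\tilde z$ supplies the spectrum lost in the two truncations. Both $g^{(j)}$ have values in $[\delta,\ell+2]$.

By (4.6) and Minkowski's inequality, the $r$th conditional moment of $\|\Gamma_j\|_\infty$ is at most $C_rN_1^{-r}$. Hence the truncation probabilities $\varepsilon$, and also $\|\tilde z\|_\infty$, are smaller than every power of $1/d$. So $f$ is a density for large $n$. The increments are conditionally centered, and therefore $E|f_\nu|^2=c_\nu$.

We shall use the bounds

$$E|g^{(j)}_\nu|^2\le c_\nu,\qquad E|g^{(j)}_\nu|^4\le Cc_\nu^2,\qquad EI(g^{(j)})\le I_*(b)+2\gamma+o(1).\tag{4.8}$$

The second holds because $|g^{(1)}_\nu|\le C\sqrt{c_\nu}$ and $\Gamma_1$ is conditionally Gaussian. For the third, with $j=2$, note that $\|(g^{(1)})'\|$ is bounded, while $E\|\Gamma_1\|_\infty$ and $E\|\Gamma_1'\|^2$ tend to zero.

**Step 3. Two applications of Lemma 2.** For $\nu\in B_2$, condition on $g^{(2)}$ and take $\Gamma=\Gamma_2$ and $Y=\pm\tilde z$. Here $J=0$, and $\tau=O(d^{-2.1})$ by (4.6). Since $D_n=O(d)$, the remainder terms sum to $o(1/d)$.

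For $\nu\in B_1$, condition on $g^{(1)}$ and take $\Gamma=\Gamma_1$ and $Y=\Gamma_2^\eta\pm\tilde z$. The variable $Z$ consists of $\Gamma_2$ and the sign. After a fixed diagonal rescaling, $\Gamma_2$ has covariance $T(g^{(2)})$. Here $T(g)$ denotes multiplication by $g$, compressed to a set of at most $2N_3$ frequencies. The information in a real direction $w$ is

$$\tfrac12\operatorname{tr}\big[(T(g^{(2)})^{-1}T(w))^2\big]\le\delta^{-2}N_3\|w\|^2 .$$

Thus $J/n=O(d^{-2})$. Also $\tau=O(N_1^{-3})$. The remainder terms sum to at most $CN_2(N_1^{-3}+d^{-2})=O(d^{-1.04})$.

By (2.2), $nL_n-\sum a_\nu(1-c_\nu)=n^{-1}\sum a_\nu^2=o(1/d)$. Combining this with (4.7) and (4.8), we find that the prior $P$ just constructed satisfies

$$nR_n(P)\ge nL_n-\sum_j\sum_{\nu\in B_j}a_\nu E\,\mathcal E^{(j)}_\nu-o(1/d),\tag{4.9}$$

where $\mathcal E^{(j)}_\nu$ is (2.7) for layer $j$.

**Step 4. The leading term.** The double sum in (4.9) is a squared Hilbert norm of the random array

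$$q_\mu V(\theta^{(j)}_\mu-\theta^{(j)}_\nu),\qquad j=1,2,\quad\nu\in B_j,\quad\mu\in\mathbb Z,$$

where $q$ depends on $j$ and $\nu$. This squared norm is at most $\delta^{-1}$ times the expected sum of squares of the entries. We make three replacements in the array. In each, the expected sum of squares of the changes is $o(1/d)$.

Put $c_0=1$. Then $c_\nu c_\mu\le Cc_{\mu-\nu}$, so (4.8) gives $E|q_\mu|^2\le Cc_{\mu-\nu}$.

*(a) Replace $\theta^{(j)}$ by $\theta$.* Since $V$ is 1-Lipschitz, the cost is at most

$$C\sum_j\sum_{\mu\ne0}(\theta^{(j)}_\mu-\theta_\mu)^2\,\big(1+\operatorname{dist}(\mu,B_j)\big)^{-3}.$$

There are three kinds of terms.

* Those with $\mu\in B_j$, or with $j=2$ and $|\mu|>N_3$, total $o(1/d)$ by (2.6) and (4.7).
* If $\mu\notin B_j$ and $|\mu|\le2N_2$, the squared difference is at most
$$\tan^2\theta^{(j)}_\mu=\frac1{n\rho_\mu\tilde c_\mu}\le C(N_2/d)^4\big(1+\operatorname{dist}(\mu,B_j)\big)^{3/2}.$$
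These terms total $O(d^{-1.2})$.
* Those with $j=1$ and $|\mu|>2N_2$ total $O(N_2^{-2})=O(d^{-1.4})$.

*(b) Replace $q_\mu$ by $g^{(j)}_{\mu-\nu}$.* By (4.8) and (2.6), the cost is at most

$$C\sum_{\nu,\mu}c_\nu c_\mu(\theta_\nu^2+\theta_\mu^2)\le C\sum_{\nu\ne0}c_\nu(1-a_\nu)=O(d/n).$$

*(c) With $k=\mu-\nu$, replace $V(\theta_{\nu+k}-\theta_\nu)$ by $(0,\ k\Theta'(\nu/d)/d)$.* The cost is at most

$$\sum_kc_k\sum_\nu\big|V(\theta_{\nu+k}-\theta_\nu)-(0,\ k\Theta'(\nu/d)/d)\big|^2 .$$

The functions $\Theta'$ and $\Theta''$ are bounded, and are $O(|x|^{-3})$ at infinity. So the inner sum is $O(d^{-3})$ for fixed $k$. For every $k$ it is at most $Ck^2/d$, because

$$\sum_\nu(\theta_{\nu+k}-\theta_\nu)^2\le k^2d^{-1}\int\Theta'^2 .$$

Since $\sum k^2c_k<\infty$, dominated convergence makes the cost $o(1/d)$.

After these replacements, the sum inside (2.7) has first component zero and second component

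$$\frac{\Theta'(\nu/d)}{2\pi i\,d}\,(g^{(j)})'\,e_\nu .$$

The squared Hilbert norm of the new array is therefore

$$\sum_j\sum_{\nu\in B_j}a(\nu/d)\frac{\Theta'(\nu/d)^2}{4\pi^2d^2}\,EI(g^{(j)})\le\frac{S\,(I_*(b)+2\gamma)+o(1)}{4\pi^2d}.$$

By the triangle inequality, the same bound holds for the double sum in (4.9). As $\gamma$ is arbitrary, $\sup_PR_n(P)$ is at least (4.2). This completes the proof of Theorem 2. ∎

## 5. Further Work.

Theorem 2 excludes $m=1$. There $\sum k^2c_k$ diverges, and we do not know the order of the best improvement. Neither theorem covers the endpoint $b=b^*$. For cubic splines we have only located that endpoint between $576$ and $5760/7$.

The prior of Theorem 1 serves all sample sizes, while those of Section 4.3 change with $n$. We do not know whether one prior attains the constant in (1.2).

Finally, our lower bounds apply to every estimate, including (1.1) with $\lambda$ chosen by generalized cross-validation. The estimates attaining them use the value of $b$. The second order cost of learning $b$ from the sample remains to be found.
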